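# Four Minimax Rates for Testing Restrictions on Treatment Response Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to refute an instrumental variables model when the outcome takes many values. The treatment and instrument have fixed finite supports, the instrument is exogenous, potential outcomes are unrestricted, and the distribution of potential treatments lies in a fixed polytope. The data are $n$ i.i.d. observations, with instrument probabilities bounded below and an outcome taking $L$ values. For large $L$, we show that the minimax $\ell_1$ separation rate of every refutable model of this kind is one of
$$\frac1{\sqrt n},\qquad \frac{L^{1/2}}{n^{3/4}}+\frac{L^{1/4}}{n^{1/2}},\qquad \frac{L}{n\log L}+\sqrt{\frac{L}{n\log^3L}},\qquad \sqrt{\frac{L}{n\log L}},$$
truncated at one. A finite polyhedral criterion decides which rate applies. Instrument monotonicity with a binary treatment has the third rate. Exogeneity alone has the fourth, as do encouragement designs with three or more arms. The classification also determines how finely a continuous outcome can be binned before uniform power is lost.

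## 1 Introduction

We classify a family of instrumental variables models by how hard they are to refute. Our starting point is Bai et al. (2024), who show that many assumptions about treatment choice amount to ruling out response types. They test such assumptions through a linear system. A continuous outcome is first divided into $L$ bins, and their characterization of the model becomes sharp as $L$ grows. For a fixed treatment and instrument, their size guarantee requires $L/n\to0$ up to logarithms. They regard this as nearly minimal, since otherwise some cells are empty.

This raises a question about all tests, including those that tolerate empty cells: how many outcome values can a sample support, and how does the answer depend on the restriction being tested?

We answer it for every model that confines the distribution of potential treatments to a polytope and leaves potential outcomes unrestricted. Throughout, the model is fixed, sampling is i.i.d., and instrument probabilities are bounded below. Theorem 4.1 shows that refutable models fall into exactly four classes. For each class, it gives the smallest uniformly detectable violation up to constants, for all $n$ and all large $L$. Depending on the class, this violation tends to zero for arbitrary $L$, exactly when $L=o(n^{3/2})$, or exactly when $L=o(n\log n)$.

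The last threshold is shared by two classes with different rates. Detecting violations of size $\epsilon$ of the assumptions of Imbens and Angrist (1994) takes on the order of
$$\frac{L}{\epsilon\log L}+\frac{L}{\epsilon^2\log^3L}$$
observations. If a fixed positive share of defiers is allowed, the order becomes $L/(\epsilon^2\log L)$.

Earlier work on these models derives testable implications and tests that control size; see Balke and Pearl (1997), Kitagawa (2015), Sun (2023), Kwon and Roth (2024), Kaido and Ponomarev (2025), and Bai, Huang and Tabord-Meehan (2026). To our knowledge, it does not give minimax rates in $L$.

The closest rate results concern individual problems for discrete distributions. Chan et al. (2014) solve equality testing, and our second rate follows by reduction to and from their theorem. Valiant and Valiant (2011) and Jiao, Han and Weissman (2018) obtain our fourth rate for estimating an $\ell_1$ distance; Kania et al. (2025) study related tolerant tests. Aliakbarpour et al. (2019) prove an $L/\log L$ lower bound, at fixed $\epsilon$, for testing pairwise inequalities between cell probabilities. Juditsky and Nemirovski (2002) show that testing positivity of a signal in Gaussian noise is nearly as hard as estimating it. Our contributions are the exact third rate and the proof that these four rates exhaust the family. We use the approximation and moment-matching method of Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2019).

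Section 2 defines the classes, and Section 3 places familiar models in them. Section 4 gives the rates, and Section 5 treats continuous outcomes. Proofs are in Appendix A and rely on the lemmas in Appendix B.

## 2 Setup and Notation

Let $Y\in\{1,\dots,L\}$ be the outcome, $D\in\mathcal D$ the treatment and $Z\in\mathcal Z$ the instrument. The sets $\mathcal D$ and $\mathcal Z$ are finite, and $K=|\mathcal Z|$. The observables satisfy $D=D(Z)$ and $Y=Y(D)$. Write $R_t=(D(z):z\in\mathcal Z)$ for the treatment response type. A *model* is specified by a nonempty polytope $\Pi$ of distributions on $\mathcal D^{\mathcal Z}$ and consists of two assumptions.

**Assumption 2.1.** $Z$ is independent of $((Y(d):d\in\mathcal D),R_t)$.

**Assumption 2.2.** The distribution of $R_t$ belongs to $\Pi$.

Let $\mathcal R_t$ be the set of types with positive probability under some $q\in\Pi$. The model is a *support restriction* if $\Pi$ contains every distribution on $\mathcal R_t$. Other polytopes express bounds on, or hypothesized values of, the shares of principal strata.

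The *pattern* of a type $r$ for treatment $d$ is $v_d(r)=(I\{r(z)=d\}:z\in\mathcal Z)$. Let $\mathcal V_d$ be the set of nonzero patterns of types in $\mathcal R_t$, and let $V_d$ be the matrix with these columns. Denote by $\mathcal C_d$ the cone they generate and by $\mathcal S_d$ their span. Let $\mathcal O_d$ be the smallest face of $\mathbf R^K_+$ containing them. Then
$$\mathcal C_d\subseteq\mathcal S_d\cap\mathcal O_d\subseteq\mathcal O_d .$$
For $q\in\Pi$ and $v\in\mathcal V_d$, put $x_{d,v}(q)=q\{r:v_d(r)=v\}$. With $Vx=(V_dx_d:d\in\mathcal D)$, define the polytopes
$$\mathcal G=\{x(q):q\in\Pi\},\qquad \mathcal B=V\mathcal G,\qquad \mathcal G^+=\{x\ge0:Vx\in\mathcal B\}.$$

For a distribution $P$ of $(Y,D,Z)$, let $p_d(y)=(P\{Y=y,D=d\mid Z=z\}:z\in\mathcal Z)$. Fix $\underline p\in(0,1/K]$. Let $\mathbf P(L)$ consist of all $P$ with $P\{Z=z\}\ge\underline p$ and $p_d(y)\in\mathcal O_d$ for all $y,d,z$. As in Bai et al. (2024), the last condition only removes observations that no admissible type can produce. Let $\mathbf P_0(L)\subseteq\mathbf P(L)$ be the distributions generated by the model.

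An *array* is a finite list of *cells* $(d_i,u_i)\in\mathcal D\times\mathbf R^K_+$ in which every treatment appears. Its *first stage* is $(\sum_{i:d_i=d}u_i)_{d\in\mathcal D}$. The array is *feasible* if there are vectors $x_i\ge0$ with
$$V_{d_i}x_i=u_i\ \text{ for all } i,\qquad \Big(\sum_{i:d_i=d}x_i\Big)_{d\in\mathcal D}\in\mathcal G .$$
We identify $P$ with the array of cells $(d,p_d(y))$ and write $b(P)$ for its first stage.

A distribution $P\in\mathbf P(L)$ lies in $\mathbf P_0(L)$ if and only if its array is feasible. For necessity, take $x_{(d,y),v}=\Pr\{Y(d)=y,\ v_d(R_t)=v\}$. For sufficiency, draw $R_t$ from a $q\in\Pi$ matching the totals. Then draw each $Y(d)$ with probabilities proportional to $x_{(d,y),v_d(R_t)}$, or arbitrarily if $v_d(R_t)=0$.

Let $\|\cdot\|$ be the $\ell_1$ norm. For an array $A$, let $\Delta(A)$ be the minimum of $\sum_i\|u_i-u_i'\|$ over feasible arrays $(d_i,u_i')$. In particular,
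$$\Delta(P)=\min_{P'\in\mathbf P_0(L)}\sum_{d,y}\|p_d(y)-p_d'(y)\|\le 2K .$$

An array is *locally feasible* if every $u_i$ lies in $\mathcal C_{d_i}$ and its first stage lies in $\mathcal B$. Feasible arrays are locally feasible. We call the model *local* if the converse holds. The four classes are:

- **Class I:** the model is local and $\mathcal C_d=\mathcal O_d$ for all $d$.
- **Class II:** the model is local, is not in Class I, and $\mathcal C_d=\mathcal S_d\cap\mathcal O_d$ for all $d$.
- **Class III:** the model is local and $\mathcal C_d\ne\mathcal S_d\cap\mathcal O_d$ for some $d$.
- **Class IV:** the model is not local.

Locality can be decided by a finite calculation that does not involve $L$.

**Proposition 2.1.**

(i) *The model is local if and only if, for every vertex $x$ of $\mathcal G^+$, the array of cells $(d,x_{d,v}v)$ is feasible. In particular, it is local if $\mathcal G^+=\mathcal G$.*

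(ii) *If a support restriction is local, then $\mathcal G^+=\mathcal G$ and no element of any $\mathcal V_d$ is a nonnegative combination of the others.*

(iii) *If every $\mathcal V_d$ is linearly independent, the model is local. The converse holds for support restrictions with $|\mathcal D|=2$ or $|\mathcal Z|=2$.*

## 3 Examples

Most of the following models appear in Bai et al. (2024). We write patterns as binary strings.

**Example 3.1** (*Monotonicity and close substitutes*). Under the monotonicity assumption of Imbens and Angrist (1994) with a known direction, each $\mathcal V_d$ is a chain that forms a basis of $\mathbf R^K$. Its cone is smaller than $\mathbf R^K_+$, so the model is in Class III. The same argument applies to Kline and Walters (2016).

**Example 3.2** (*One-sided noncompliance*). Let $\mathcal D=\mathcal Z=\{0,\dots,K-1\}$ with $K\ge2$ and $D(z)\in\{0,z\}$. Types correspond one-to-one to patterns for treatment $0$. For $x\in\mathcal G^+$, the block $x_0$ therefore defines a distribution $q$, and $x(q)=x$. Since $\mathcal C_0=\{u:0\le u_z\le u_0\}$ and $\mathcal S_0=\mathbf R^K$, the model is in Class III.

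**Example 3.3** (*Encouragement designs*). Suppose that a subject who takes $d$ under some assignment also takes it when assigned to $d$. With three arms, give probability $1/2$ to each of the types $(0,0,0)$ and $(0,1,1)$. Replacing their treatment-$0$ patterns $111$ and $100$ by $110$ and $101$ gives a point of $\mathcal G^+$. Pattern $110$ requires $D(2)\notin\{0,1\}$, which the first stage excludes, so this point is not in $\mathcal G$. The model is in Class IV. For more arms, append $D(z)=z$ for $z\ge3$.

**Example 3.4** (*Decomposable patterns*). A support restriction is in Class IV whenever one pattern is a sum of others. For $K\ge2$, this covers exogeneity alone with at least two treatments and ordered monotonicity with at least three. It also covers the factorial design with one-sided noncompliance in Section 7 of Bai et al. (2024). There, a subject may take therapy alone under the therapy assignment, under the joint assignment, or under both.

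**Example 3.5** (*Restrictions on shares*). With binary $D$ and $Z$, allow a share of at most $\delta>0$ defiers. The array with cells $(1,10)$, $(1,01)$ and $(0,00)$ is locally feasible. Its first stage forces everyone to be an always-taker, so it is infeasible. The model is in Class IV.

Next, add to Example 3.2 with $K=3$ the hypothesis $\Pr\{R_t=(0,1,2)\}=\theta_0\in(0,1)$. Perturb a positive point of $\mathcal G$ along the relation $111+100=110+101$. This changes the weight on $100$. Since all four patterns are extreme in $\mathcal C_0$, the array of cells $(d,x_{d,v}v)$ is infeasible. This hypothesis is therefore also in Class IV.

**Example 3.6** (*The first two classes*). The hypothesis that a nondegenerate instrument changes nobody's treatment is in Class II. The support restriction $\mathcal R_t=\{(0,1),(1,0)\}$ is in Class I, and it restricts the first stage.

## 4 Testing with Discrete Outcomes

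Fix $\alpha\in(0,1/3]$ and suppose we observe $n$ i.i.d. draws from $P\in\mathbf P(L)$. Let $\epsilon^*(n,L)$ be the infimum of all $\epsilon$ for which some possibly randomized test has size at most $\alpha$ on $\mathbf P_0(L)$ and power at least $1-\alpha$ whenever $\Delta(P)\ge\epsilon$. The model is *refutable* if $\mathbf P_0(L)\ne\mathbf P(L)$ for some $L$.

**Theorem 4.1.** *Fix a refutable model given by Assumptions 2.1 and 2.2. There are positive constants $c$, $C$ and $L_0$, depending only on the model, $\underline p$ and $\alpha$, such that for all $n\ge1$ and $L\ge L_0$,*
$$c\min\{1,\rho\}\le\epsilon^*(n,L)\le C\min\{1,\rho\},$$
*where*
$$\rho=\begin{cases} n^{-1/2}&\text{in Class I},\\[2pt] L^{1/2}n^{-3/4}+L^{1/4}n^{-1/2}&\text{in Class II},\\[2pt] \dfrac{L}{n\log L}+\sqrt{\dfrac{L}{n\log^3L}}&\text{in Class III},\\[8pt] \sqrt{\dfrac{L}{n\log L}}&\text{in Class IV}.\end{cases}$$

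The gap between the last two rates has a simple source. In Class III, the null hypothesis requires each cell to satisfy its own inequalities. A test may then greatly overstate a violation, provided it does not overstate a cell that satisfies them. In Class IV, some inequality bounds a sum of nonlinear contributions from all cells. Cells on both sides of a kink occur under the null, so the sum must be estimated accurately.

The Class IV upper bound comes from an estimator that applies to every model.

**Theorem 4.2.** *For every model given by Assumptions 2.1 and 2.2, there is a randomized estimator $\hat\Delta$ such that, for all $n\ge1$ and $L\ge2$,*
$$\sup_{P\in\mathbf P(L)}E_P|\hat\Delta-\Delta(P)|\le C\sqrt{\frac{L}{n\log L}},$$
*where $C$ depends only on the model and $\underline p$. The estimator is obtained from finitely many sums over cells by solving one linear program whose dimensions do not depend on $n$ or $L$.*

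**Remark 4.1.** Our tests control size in finite samples without a lower bound on cell probabilities. They are designed to establish rates, and their constants have not been optimized for practical use.

**Remark 4.2.** Bai et al. (2024) also allow restrictions on potential outcomes. Our lower bounds persist if $Y(d)$ must be weakly increasing along a partial order on $\mathcal D$, as with monotone treatment response or harmless treatments. To see this, give each treatment its own range of $\lfloor L/|\mathcal D|\rfloor$ outcome values, and arrange the ranges consistently with the order. This embeds the unrestricted testing problem in the restricted one. We do not prove upper bounds for such models.

## 5 Testing with General-Valued Outcomes

Now let observed and potential outcomes take values in $[0,1]$, and keep the conditions on $(D,Z)$ from Section 2. Let $P^L$ be the distribution obtained by grouping $Y$ into $L$ equal intervals. Call a sequence $L_n$ *usable* if there are level-$\alpha$ tests of the model with the following property. For every $\epsilon>0$, their power is eventually at least $1-\alpha$ uniformly over $\{P:\Delta(P^{L_n})\ge\epsilon\}$. The tests may use the ungrouped data.

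**Corollary 5.1.** *Fix a refutable model as in Theorem 4.1, and let $L_n\to\infty$. In Class I, $L_n$ is always usable. In Class II, it is usable if and only if $L_n=o(n^{3/2})$. In Classes III and IV, it is usable if and only if $L_n=o(n\log n)$.*

Thus, for every model considered here, uniform power is possible with partitions in which almost all cells are empty.

## Appendix A. Proofs of Main Results

Constants $c,C>0$, and those implicit in $\lesssim$, do not depend on $n$, $L$ or $P$. Two operations preserve feasibility: merging cells with the same treatment, and splitting a cell into proportional parts. Zero cells do not affect $\Delta$, by Lemma B.1.

Write $\mathcal C_d=\{u:a\cdot u\le0\text{ for all }a\in\mathcal A_d\}$, where $\mathcal A_d$ is finite and $\|a\|\le1$. For any $a$ with $\|a\|\le1$ that is nonpositive on $\mathcal C_d$, the definition of $\Delta$ gives
$$\Delta(P)\ge\sum_y(a\cdot p_d(y))_+,\qquad \Delta(P)\ge\operatorname{dist}(b(P),\mathcal B).\tag{1}$$

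We use the following theorem of Chan et al. (2014). Let $\mu,\mu'$ be unknown distributions on $L$ points, and let $\epsilon$ be below an absolute constant. The number of draws from each that is necessary and sufficient to distinguish $\mu=\mu'$ from $\|\mu-\mu'\|\ge\epsilon$, with error probabilities at most $1/3$, has order $\max\{L^{2/3}\epsilon^{-4/3},L^{1/2}\epsilon^{-2}\}$.

### A.1 Proof of Proposition 2.1

(i) The stated arrays are locally feasible, which gives necessity. Conversely, convexity extends their feasibility to every $x\in\mathcal G^+$. Given a locally feasible array, write $u_i=V_{d_i}x_i$ with $x_i\ge0$. The totals form a point $x\in\mathcal G^+$. Split each cell $x_{d,v}v$ into the parts $x_{i,v}v$, and then merge over $v$. This recovers the given array, which is therefore feasible.

(ii) Let $v=v_d(r)\ne0$ and suppose $v=V_d\xi$ with $\xi\ge0$. The cells $(d,\xi_ww)$ for $w\in\mathcal V_d$, together with $(e,v_e(r))$ for $e\ne d$, form a locally feasible array. It is therefore feasible. Its first stage forces $R_t=r$ almost surely, so each cell for $d$ is a multiple of $v$. Hence $\xi$ is supported on $v$. It follows that the array of cells $(d,x_{d,v}v)$ is feasible only if $x\in\mathcal G$, so $\mathcal G^+=\mathcal G$.

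(iii) Under independence, $V$ is injective and $\mathcal G^+=\mathcal G$. If $|\mathcal Z|=2$, dependence means $\mathcal V_d=\{10,01,11\}$, which (ii) rules out in a local model. If $\mathcal D=\{d,e\}$, then $x_e(q)$ determines $q$ and hence $x_d(q)$. Perturbing a positive point of $\mathcal G$ along a nonzero vector in $\ker V_d$ then gives a point of $\mathcal G^+\setminus\mathcal G$. ∎

### A.2 Proof of Theorem 4.2

*Poisson sampling.* Let $n_1=\underline pn/8$. For each $z$, draw two independent Poisson$(n_1)$ numbers, and take two disjoint subsamples of those sizes from the observations with $Z=z$. Enough observations are available except with probability $O(e^{-cn})$. Up to this event, we have independent count vectors $N_d(y)$ and $N_d'(y)$. Each has independent Poisson coordinates and mean $\lambda_d(y)=n_1p_d(y)$.

Throughout the upper bounds, take $k=\lceil c_1\log L\rceil$. Here $c_1$ is small enough that the factors $C^k$ in Lemmas B.5 and B.6 are $O(L^{1/2})$.

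*The estimator.* Triangulate the unit simplex of $\mathbf R^K_+$ so that no simplex is cut by a hyperplane from Lemma B.1. Let $g_s$ be the vertices, and let $\gamma_s$ be the barycentric coordinates, extended homogeneously to $\mathbf R^K_+$. Each $\gamma_s$ is Lipschitz, and $u=\sum_s\gamma_s(u)g_s$ is a decomposition into pairwise aligned vectors. Splitting each cell in this way and merging proportional cells gives
$$\Delta(P)=\Delta\big((d,\Gamma_{d,s}g_s)_{d,s}\big),\qquad\Gamma_{d,s}=\sum_y\gamma_s(p_d(y)).\tag{2}$$

Apply Lemma B.5 to $\gamma_s$ in each cell, sum over $y$, divide by $n_1$ and take the positive part. Since $\sum_y\|\lambda_d(y)\|\le Kn_1$, the resulting estimator satisfies
$$E|\hat\Gamma_{d,s}-\Gamma_{d,s}|\lesssim\sqrt{\frac L{nk}}+\frac L{nk}+\frac{L^{1/4}\sqrt{L+n}}{n}.$$
If $L\le n\log L$, this is $O(\sqrt{L/(n\log L)})$. Substitute $\hat\Gamma$ into (2) to obtain $\hat\Delta$, and use that $\Delta$ is 1-Lipschitz. If $L>n\log L$ or Poisson sampling fails, set $\hat\Delta=0$. ∎

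### A.3 Proof of Theorem 4.1: Upper Bounds

Since $\Delta\le2K$ and $\rho\gtrsim n^{-1/2}$, we may assume that $\rho$ is small and $n$ is large. Class IV follows from Theorem 4.2 and Markov's inequality.

For local models, we test each of the finitely many terms in Lemma B.2 separately and reject if any test rejects. All terms vanish under the null. It therefore suffices to distinguish, with arbitrarily small fixed error, a term equal to zero from a term exceeding $C\rho$.

*Class I.* Only $\operatorname{dist}(b(P),\mathcal B)$ can be nonzero. Its sample analogue has error $O_P(n^{-1/2})$ uniformly in $P$. The same test handles this term in Classes II and III.

*Class II.* Take $\mathcal A_d$ to consist of the vectors $-e_z$ and the vectors $\pm a$, with $a$ in a basis of $\mathcal S_d^\perp$. We must test $\sum_y|a\cdot p_d(y)|=0$. Let $a^\pm$ be the positive and negative parts of $a$. Define $\mu^\pm(y)=a^\pm\cdot p_d(y)$, placing the remaining mass on an extra symbol.

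To draw from $\mu^\pm$, select $z$ with probability $a_z^\pm$, take a fresh observation with $Z=z$, and return $Y$ if $D=d$. In all other cases, return the extra symbol. With probability $1-O(e^{-cn})$, we obtain $cn$ draws from each. Under the null, $\mu^+=\mu^-$. In general, $\|\mu^+-\mu^-\|\ge\sum_y|a\cdot p_d(y)|$. The theorem of Chan et al. (2014), with a majority vote over subsamples, gives the required test.

*Class III.* Use the Poisson samples from Section A.2. Fix $d$ and $a\in\mathcal A_d$, and let $T_y$ and $M_y$ be given by Lemma B.6 for cell $y$. Then
$$E\Big|\sum_y(T_y-M_y)\Big|\lesssim L^{1/4}\sqrt n\lesssim n\rho$$
and
$$E\sum_y\sqrt{\frac{k+\|N_d'(y)\|}{k^3}}\lesssim\frac Lk+\sqrt{\frac{nL}{k^3}}\lesssim n\rho .$$
By Markov's inequality, with probability arbitrarily close to one for large $C$, the statistic $n_1^{-1}\sum_yT_y$ is at most $C\rho$ under the null. Under any $P$, it is at least $\sum_y(a\cdot p_d(y))_+-C\rho$ with the same probability. Reject when it exceeds $C\rho$. ∎

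### A.4 Proof of Theorem 4.1: Lower Bounds

We take $Z$ uniform. Fix $\bar q\in\Pi$ with support $\mathcal R_t$, and put $\bar b=Vx(\bar q)$. Then $\bar b_d$ lies in the relative interiors of both $\mathcal C_d$ and $\mathcal O_d$.

*Class I.* By refutability, some distribution in $\mathbf P(L)$ has a first stage $b'\notin\mathcal B$. Let $b^*\ne b'$ be the last point of $\mathcal B$ on the segment from $\bar b$ to $b'$. It is positive in every coordinate allowed by the sets $\mathcal O_d$. Take $Y$ constant. The first stage $b^*+t(b'-b^*)$ has distance at least $ct$ from $\mathcal B$ and $\chi^2$ divergence $O(t^2)$ from $b^*$. Setting $t=c/\sqrt n$ and using (1) proves the bound.

*Class II.* There are $d$ and $z$ with $e_z\in\mathcal O_d\setminus\mathcal S_d$. Given $\mu,\mu'$, generate $(D,Z)$ from $\bar b$. Draw $Y$ from $\mu'$ if $(D,Z)=(d,z)$, and from $\mu$ otherwise. If $\mu=\mu'$, the model holds. For $a\perp\mathcal S_d$ with $a_z\neq0$,
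$$a\cdot p_d(y)=a_z\bar b_{d,z}\,(\mu'(y)-\mu(y)).$$
Thus (1) gives $\Delta(P)\gtrsim\|\mu-\mu'\|$, and the lower bound of Chan et al. (2014) applies.

*A construction for the remaining classes.* A *block* is a list of $J$ cells $(d_i,u_i+Wu_i')$ indexed by $W\ge0$. We require $u_i,u_i'\in\mathcal O_{d_i}$, $\sum_iu_i'=\mathbf 1$, and $\sum_iu_i=s_0\mathbf 1$ for some $s_0\ge1$.

Let $m=\lfloor L/J\rfloor$. Given $W_1,\dots,W_m$, concatenate the corresponding blocks and give their cells distinct outcome values. Dividing by $S=\sum_j(s_0+W_j)$ defines a distribution $P_W\in\mathbf P(L)$.

Now let $k=\lceil4\log L\rceil$, take $X^0,X^1$ from Lemma B.7, and set $\tau=c_2\min\{1,\rho\}$ for a small $c_2$. We will define variables $W^0,W^1$ satisfying Lemma B.8. Under prior $i$, the $W_j$ are i.i.d. copies of $W^i$. We will show that, with probability at least $0.95$, one prior gives $\Delta(P_W)=0$ and the other gives $\Delta(P_W)\ge c\tau$. The two maximal error probabilities of any test then sum to at least $0.8>2\alpha$, so $\epsilon^*\ge c\tau$.

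*Class III.* Choose $u\in(\mathcal S_d\cap\mathcal O_d)\setminus\mathcal C_d$. After rescaling $u$, we have $u+W\bar b_d\in\mathcal C_d$ exactly when $W\ge1$. Hence some $a\in\mathcal A_d$ satisfies $a\cdot(u+\bar b_d)=0$ and $a\cdot\bar b_d<0$. Choose $s_0\ge1$ with $s_0\bar b_d-u\in\mathcal C_d$, and use the block
$$(d,\ u+W\bar b_d),\qquad(d,\ s_0\bar b_d-u),\qquad(e,\ (s_0+W)\bar b_e)\ \text{ for }e\ne d.$$
The first stage of $P_W$ is always $\bar b$.

Put $W^i=1+\tau(X^i-1)$. The first $k$ moments agree. The square roots lie in an interval of length at most $\min\{\sqrt{3k^2\tau},\,3k^2\tau\}$. Since
$$\tau\lesssim c_2\max\Big\{\frac m{nk},\sqrt{\frac m{nk^3}}\Big\},$$
Lemma B.8 applies for small $c_2$.

Under prior $0$, every $W_j\ge1$. Thus $P_W$ is locally feasible and hence feasible. Under prior $1$, (1) gives
$$\Delta(P_W)\gtrsim\tau\,\#\{j:W_j=1-\tau\}/S .$$
For large $L$, the count is at least $cm$ and $S\le Cm$ with probability at least $0.95$.

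*Class IV.* Take $E$, $u^\pm$, $u$, $A(t)$ and $t^*$ from Lemma B.3. Let $\eta=\min\{t^*,1-t^*\}$, and let $\theta\in[0,1-\eta]$ be chosen below. The block consists of the cells of $E$ multiplied by $1+W$, together with these five cells for treatment $d$:
$$(1+W)(1-\eta-\theta)u,\quad(1+W)\theta u^+,\quad(1+W)\theta u^-,\quad\eta(u^++Wu^-),\quad\eta(u^-+Wu^+).$$
Here $s_0=1$. The identity
$$u^++Wu^-=\min\{1,W\}\,u+(1-W)_+u^++(W-1)_+u^-$$
has at most two nonzero terms on the right, and they are aligned. The same holds with $u^+$ and $u^-$ exchanged. By Lemma B.1,
$$\Delta(P_W)=\Delta\big(A(\theta+\eta\hat\mu)\big),\qquad\hat\mu=\frac{\sum_j|W_j-1|}{\sum_j(W_j+1)}.\tag{3}$$

Put $W^i=(1\pm\tau\sqrt{X^i})^2$, with an independent uniform sign. Odd powers of $\sqrt{X^i}$ cancel in expectation, so the first $k$ moments agree. The square roots lie in an interval of length at most $2\sqrt3\,k\tau$. Since $\tau\lesssim c_2\sqrt{m/(nk)}$, Lemma B.8 applies.

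Let $\mu_i=E|W^i-1|/E(W^i+1)\in[0,1]$. The two denominators are equal and bounded. Moreover, $|W^i-1|$ differs from $2\tau\sqrt{X^i}$ by at most $\tau^2X^i$. Lemma B.7 therefore gives $\mu_0-\mu_1\ge c\tau$ for small $c_2$.

Since $|W^i-1|\lesssim\tau k^2$, Chebyshev's inequality gives $|\hat\mu-\mu_i|\lesssim\tau k^2/\sqrt m$ with probability at least $0.95$ under prior $i$. For large $L$, this is less than $(\mu_0-\mu_1)/4$.

Finally, choose $\theta=t^*-\eta(\mu_0+\mu_1)/2$. On these events, $\theta+\eta\hat\mu$ is at most $t^*$ under prior $1$ and at least $t^*+c\tau$ under prior $0$. Equation (3) and Lemma B.3 complete the proof. ∎

### A.5 Proof of Corollary 5.1

Grouping maps the continuous model into $\mathbf P_0(L)$. Conversely, spreading each discrete outcome uniformly over its interval maps $\mathbf P_0(L)$ into the continuous model, and grouping undoes this operation. Hence $L_n$ is usable exactly when $\epsilon^*(n,L_n)\to0$. Apply Theorem 4.1, noting that $L_n/(n\log L_n)\to0$ is equivalent to $L_n=o(n\log n)$. ∎

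## Appendix B. Auxiliary Lemmas

The first lemma rests on the familiar additivity of fibers over a chamber; see Billera and Sturmfels (1992).

**Lemma B.1.** *There is a finite set $\mathcal H\subset\mathbf R^K$ with the following property. Call $u,u'$* aligned *if $(a\cdot u)(a\cdot u')\ge0$ for every $a\in\mathcal H$. Merging cells $(d,u)$ and $(d,u')$ never increases $\Delta$, and it leaves $\Delta$ unchanged if $u,u'$ are aligned.*

*Proof.* Let $U_d=[V_d,I,-I]$ and $F_d(u)=\{\xi=(x,s^+,s^-)\ge0:U_d\xi=u\}$. Then $\Delta$ is the minimum total slack over $\xi_i\in F_{d_i}(u_i)$, subject to the totals of the $x_i$ lying in $\mathcal G$. It therefore depends only on the Minkowski sums $\sum_{i:d_i=d}F_d(u_i)$. The inclusion $F_d(u)+F_d(u')\subseteq F_d(u+u')$ gives the first claim.

Let $\mathcal H$ contain the rows of $B^{-1}$ for every invertible $K\times K$ submatrix $B$ of every $U_d$. A vertex of $F_d(u+u')$ is some $B^{-1}(u+u')\ge0$, padded with zeros. Alignment implies $B^{-1}u\ge0$ and $B^{-1}u'\ge0$, so the vertex belongs to $F_d(u)+F_d(u')$. This set is convex and is closed under addition of the recession cone $F_d(0)$. It therefore equals $F_d(u+u')$. ∎

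**Lemma B.2.** *In a local model, uniformly in $L$ and $P$,*
$$\Delta(P)\lesssim\operatorname{dist}(b(P),\mathcal B)+\sum_d\sum_{a\in\mathcal A_d}\sum_y(a\cdot p_d(y))_+ .$$

*Proof.* Call the right side $\delta$. By Hoffman (1952), the distance to a fixed nonempty polyhedron is at most a constant times the total violation of its defining inequalities. Applied to $\mathcal C_d$, this gives $x_d(y)\ge0$ with $\sum_{d,y}\|p_d(y)-V_dx_d(y)\|\lesssim\delta$.

The total $x=\sum_yx(y)$ satisfies $\operatorname{dist}(Vx,\mathcal B)\lesssim\delta$. A second application gives $x'\in\mathcal G^+$ with $\|x-x'\|\lesssim\delta$. Rescale each sequence $x_{d,v}(\cdot)$ to have total $x'_{d,v}$, placing that mass arbitrarily if the sequence is zero. The resulting array is locally feasible, hence feasible, and lies within $O(\delta)$ of $P$. ∎

**Lemma B.3.** *Suppose the model is not local. There are a list of cells $E$, a treatment $d$, and vectors $u^+,u^-\in\mathcal C_d$, each aligned with $u=u^++u^-$, such that the arrays*
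$$A(t)=E\cup\{(d,(1-t)u),\ (d,tu^+),\ (d,tu^-)\},\qquad t\in[0,1],$$
*are locally feasible. Moreover, for some $t^*\in(0,1)$, $\Delta(A(t))=0$ when $t\le t^*$, and $\Delta(A(t))\ge c(t-t^*)$ otherwise.*

*Proof.* Start with a locally feasible array that is infeasible, and merge cells one pair at a time. The final array has one cell per treatment and is feasible. Thus there are $E_0$ and $w_0,w_1\in\mathcal C_d$ such that $E_0\cup\{w_0,w_1\}$ is infeasible while $E_0\cup\{w_0+w_1\}$ is feasible. Here and below we omit the label $d$.

Put $w(s)=2(1-s)w_0+2sw_1$. Let $\mathcal T\subset[0,1]$ consist of $0$, $1/2$, $1$ and all points where some $a\cdot w(s)$, $a\in\mathcal H$, changes sign. For a distribution $\nu$ on $\mathcal T$ with mean $1/2$, consider the array $E_0\cup\{\nu(s)w(s):s\in\mathcal T\}$. The set of $\nu$ for which it is feasible is compact. It contains the point mass at $1/2$ and excludes the uniform distribution on $\{0,1\}$.

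Choose a feasible $\nu$ of maximal variance. It has an atom $s\in(0,1)$. Set $u^\pm=\frac12\nu(s)w(s\pm h)$, with $h>0$ smaller than every gap in $\mathcal T$. Both vectors are aligned with $u=\nu(s)w(s)$. By Lemma B.1, splitting $u$ into $u^+$ and $u^-$ has the same effect on $\Delta$ as a mean-preserving transfer of some mass from $s$ to its neighbors in $\mathcal T$. Such a transfer increases the variance. Taking $E$ to be the remaining cells, we conclude that $A(0)$ is feasible and $A(1)$ is not.

We next obtain feasibility at a positive $t$. Since $\mathcal G$ has a point with all coordinates positive, some feasible array $A'$ contains the cells $\beta u^+$ and $\beta u^-$ for a small $\beta>0$. After proportional cells are merged, $(1-\kappa)A(t)\cup\kappa A'$ again has the stated form. The vectors $u^\pm$ are multiplied by $1-\kappa+\kappa\beta$, and the parameter is
$$t'=\frac{(1-\kappa)t+\kappa\beta}{1-\kappa+\kappa\beta}.$$
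At $t=0$, the array is feasible and $t'>0$. At $t=1$, we have $t'=1$, and the array is infeasible for small $\kappa$ by continuity.

For this new family, $\Delta(A(t))$ is nondecreasing in $t$ by Lemma B.1. As the value of a linear program with an affine right-hand side, it is also convex and piecewise linear. The conclusion follows. ∎

In the next three lemmas, $N$ and $N'$ are independent vectors with independent Poisson coordinates and mean $\lambda\in\mathbf R^K_+$. Constants depend only on $K$, and $k\ge1$. We use the probability density $\psi(t)\propto(\sin(t/4)/t)^4$. It is even, entire of exponential type one, and satisfies
$$|\psi(t+w)|\le Ce^{2|w|}(1+|t|)^{-4},\qquad t\in\mathbf R,\ w\in\mathbf C.\tag{4}$$

The first of these lemmas is the standard Poisson–Charlier identity.

**Lemma B.4.** *Let $f$ be entire of exponential type on $\mathbf C^K$ and real on $\mathbf R^K$. In multi-index notation, put $\hat f(N)=\sum_{j\le N}\binom Nj\partial^jf(0)$. Then $E\hat f(N)=f(\lambda)$ and*
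$$E\hat f(N)^2=\sum_j\frac{\lambda^j}{j!}(\partial^jf(\lambda))^2=E|f(\lambda+\sqrt\lambda\,\zeta)|^2,$$
*where $\zeta$ has independent standard complex Gaussian coordinates and products are coordinatewise.*

*Proof.* For $f(w)=e^{s\cdot w}$, we have $\hat f(N)=(1+s)^N$. Also,
$$E[(1+s)^N(1+t)^N]=e^{\lambda\cdot(s+t)}\sum_j\frac{\lambda^js^jt^j}{j!}.$$
Comparing coefficients proves unbiasedness and the first equality for polynomials. For general $f$, Cauchy's estimates give $|\partial^jf(0)|\le M^{1+|j|}$ for some $M$, so dominated convergence applies to Taylor truncations. The last equality follows from $E[\zeta^j\bar\zeta^{j'}]=j!\,I\{j=j'\}$. ∎

**Lemma B.5.** *If $h$ is 1-Lipschitz on $\mathbf R^K_+$, there is a statistic $T(N)$ such that, for all $\lambda$,*
$$|ET-h(\lambda)|\le C\big(\sqrt{\|\lambda\|/k}+1/k\big),\qquad\operatorname{Var}T\le C^k(1+\|\lambda\|).$$

*Proof.* Put $\sigma=\sqrt k$, $H(s)=h(s_1^2,\dots,s_K^2)$ and
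$$F(s)=\int_{\mathbf R^K} H(t)\prod_z\sigma\psi(\sigma(s_z-t_z))\,dt .$$
By (4), $F$ is entire. It is even in each coordinate, so $F(s)=f(s_1^2,\dots,s_K^2)$ for an entire $f$.

By analytic continuation, $\int\psi(t+w)\,dt=1$ for complex $w$. Hence, for real $s$ and complex $w$,
$$F(s+w)-H(s)=\int\{H(s-t/\sigma)-H(s)\}\prod_z\psi(t_z+\sigma w_z)\,dt.$$
The term in braces is at most $\sum_z(2|s_zt_z|/\sigma+t_z^2/\sigma^2)$ in absolute value. Thus
$$|F(s+w)-H(s)|\le C(\|s\|/\sigma+\sigma^{-2})\,e^{2\sigma\|w\|}.\tag{5}$$
Taking $s=0$ shows that Lemma B.4 applies to $f$. Let $T=\hat f(N)$. Taking $s=\sqrt\lambda$ and $w=0$ gives the bias bound.

For the variance, let $w_z=(\lambda_z+\sqrt{\lambda_z}\zeta_z)^{1/2}-\sqrt{\lambda_z}$, using a root with nonnegative real part. Then $|w_z|\le|\zeta_z|$. Apply Lemma B.4 to $f-h(\lambda)$ and use (5):
$$E(T-h(\lambda))^2\le C(1+\|\lambda\|)\,Ee^{4\sqrt k\|\zeta\|}\le C^k(1+\|\lambda\|).\qquad∎$$

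**Lemma B.6.** *If $\|a\|\le1$, there is a statistic $T(N,N')$ such that $M=E[T\mid N']$ satisfies $M\le0$ whenever $a\cdot\lambda\le0$. Moreover, for all $\lambda$,*
$$M\ge(a\cdot\lambda)_+-C\sqrt{(k+\|N'\|)/k^3},\qquad E(T-M)^2\le C^k\|\lambda\|.$$

*Proof.* Let $\xi$ have density $\psi$, put $C_1=2+2E\xi^2$, and define
$$F(x)=2E(x-k-\xi)_++\frac{1+\cosh\sqrt{x(4k-x)}}k-\frac{C_1}k .$$
The middle term uses the classical entire analogue of a Chebyshev polynomial.

The first two terms are nonnegative on $\mathbf R$. For $x\le0$, they are at most $2E\xi^2/k$ and $2/k$, respectively, so $F(x)\le0$. On $[0,2k]$, the second term is at least $x(4k-x)/(2k)\ge x$. On $[2k,\infty)$, the first is at least $2(x-k)\ge x$. Hence $F(x)\ge x_+-C_1/k$ everywhere.

Bernstein's inequality (Boas, 1954, Chapter 11) states that if an entire function of exponential type at most one is bounded on $\mathbf R$, its derivatives obey the same bound. The second term of $F$ is such a function, with bound $2e^{2k}$. The first term has derivative in $[0,2]$ and second derivative $2\psi(x-k)$. Thus $F$ is entire of exponential type, and $|F^{(j)}|\le Ce^{2k}$ on $\mathbf R$ for all $j\ge1$.

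Set $\sigma^2=k/\{8(k+\|N'\|)\}$, $f(w)=F(\sigma a\cdot w)/\sigma$ and $T=\hat f(N)$. Then $M=f(\lambda)$, which gives both claims about $M$. By Lemma B.4,
$$\operatorname{Var}(T\mid N')\le Ce^{4k}\sigma^{-2}\big(e^{\sigma^2\|\lambda\|}-1\big)\le Ce^{4k}\|\lambda\|\,e^{\sigma^2\|\lambda\|}.$$
If $\|N'\|\ge\|\lambda\|/2$, then $\sigma^2\|\lambda\|\le k/4$. The complementary event has probability at most $e^{-\|\lambda\|/8}$, and $\sigma^2\le1/8$ always. Hence $Ee^{\sigma^2\|\lambda\|}\le e^{k/4}+1$. ∎

**Lemma B.7.** *For every integer $k\ge1$, there are finitely supported variables $X^0,X^1\in[0,3k^2]$ with the same first $k$ moments such that, for absolute constants $c,C>0$,*
$$EX^i\le C,\qquad X^0\ge1,\qquad\Pr\{X^1=0\}\ge c,\qquad E\sqrt{X^0}-E\sqrt{X^1}\ge c .$$

*Proof.* On $\mathcal X=\{0,1\}\cup\{j^2+2:0\le j\le k\}$, define $\omega(x)=(k!)^2/\prod_{x'\ne x}(x'-x)$. Partial fractions give
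$$\sum_x\frac{s\,\omega(x)}{s+x}=\phi(s):=\frac1{(s+1)(s+2)}\prod_{j=1}^k\Big(1+\frac{s+2}{j^2}\Big)^{-1}.$$
Expansion at infinity shows that $\sum_x\omega(x)x^j=0$ for $0\le j\le k+1$. Also, $\phi\ge c$ on $[0,1]$, so $\omega(0)=\phi(0)\ge c$.

We have $|\omega(0)|,|\omega(1)|\le1$. For $0\le j\le k$,
$$\prod_{0\le i\le k,\ i\ne j}|i^2-j^2|\ge\tfrac12(k-j)!\,(k+j)!\ge\tfrac12(k!)^2,$$
so $|\omega(j^2+2)|\le2/\{(j^2+1)(j^2+2)\}$. Hence $\sum_x(1+x)|\omega(x)|\le C$.

Let $X^1$ and $X^0$ have the normalized positive and negative parts of $\omega$ as their distributions. All claims but the last follow. For the last, the identity $\sqrt x=\pi^{-1}\int_0^\infty x(x+s)^{-1}s^{-1/2}\,ds$ gives
$$\sum_x\omega(x)\sqrt x=-\frac1\pi\int_0^\infty\phi(s)s^{-1/2}\,ds\le-c.\qquad∎$$

**Lemma B.8.** *In the block construction of Section A.4, let $L\ge20$ and $k=\lceil4\log L\rceil$. Suppose $W^0,W^1\ge0$ are finitely supported and have the same first $k$ moments. Suppose also that their square roots lie in a common interval of length $\sqrt{km/n}/64$. Then the two mixtures of $P_W^{\otimes n}$ are within $1/10$ in total variation.*

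*Proof.* Put $n_2=100n/m$. Given $W_1,\dots,W_m$, draw a Poisson$(n_2S)$ number of observations from $P_W$. Since $S\ge m$, this number is below $n$ with probability at most $1/50$. It therefore suffices to show that the two distributions of the Poisson counts are within $1/L$.

The counts are independent across blocks. Within a block with parameter $w$, they are independent Poisson variables with means $(n_2/K)(u_{i,z}+wu'_{i,z})$. Let $w_*$ be the largest support point of $W^0$ and $W^1$, which we may assume is positive. The likelihood ratios $\ell_w$ relative to $w_*$ satisfy
$$E_{w_*}[\ell_w\ell_{w'}]=e^{\mathcal I(w-w_*)(w'-w_*)},\qquad \mathcal I=\frac{n_2}K\sum_{i,z:\,u'_{i,z}>0}\frac{(u'_{i,z})^2}{u_{i,z}+w_*u'_{i,z}}\le\frac{n_2}{w_*}.$$
On the supports, $\mathcal I(w-w_*)^2\le4n_2(\sqrt{w_*}-\sqrt w)^2\le k/10$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore
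$$\sum_{j>k}\frac{\mathcal I^j}{j!}\big\{E(W^0-w_*)^j-E(W^1-w_*)^j\big\}^2\le4\sum_{j>k}\frac{(k/10)^j}{j!}\le2e^{-k}.$$
Each block contributes at most $e^{-k/2}\le L^{-2}$ in total variation, and there are at most $L$ blocks. ∎

## References

Aliakbarpour, M., T. Gouleakis, J. Peebles, R. Rubinfeld and A. Yodpinyanee (2019). Towards testing monotonicity of distributions over general posets. *Conference on Learning Theory*.

Bai, Y., S. Huang, S. Moon, A. Santos, A. M. Shaikh and E. J. Vytlacil (2024). Inference for treatment effects conditional on generalized principal strata using instrumental variables. arXiv:2411.05220.

Bai, Y., S. Huang and M. Tabord-Meehan (2026). Sharp testable implications of encouragement designs. arXiv:2411.09808.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

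Billera, L. J. and B. Sturmfels (1992). Fiber polytopes. *Annals of Mathematics* 135.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Chan, S.-O., I. Diakonikolas, G. Valiant and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *ACM–SIAM Symposium on Discrete Algorithms*.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Jiao, J., Y. Han and T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64.

Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics* 30.

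Kaido, H. and K. Ponomarev (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

Kania, L., T. Manole, L. Wasserman and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Kline, P. and C. R. Walters (2016). Evaluating public programs with close substitutes: The case of Head Start. *Quarterly Journal of Economics* 131.

Kwon, S. and J. Roth (2024). Testing mechanisms. arXiv:2404.11739.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Sun, Z. (2023). Instrument validity for heterogeneous causal effects. *Journal of Econometrics* 237.

Valiant, G. and P. Valiant (2011). The power of linear estimators. *IEEE Symposium on Foundations of Computer Science*.

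Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
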